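# The price of bias correction in fractionally integrated models with a break at an unknown date

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far estimation bias can be reduced in a type-II fractionally integrated model whose level may break at an unknown date. The short-run dynamics are analytic, for example ARMA, and pre-sample values are zero. For Gaussian errors and one break, we bound from below the asymptotic variance of every bounded estimator whose bias is $o(T^{-1})$, uniformly in the date and locally uniformly in the other parameters. A single estimator attains the bound whenever the memory parameter $d$ is not a positive integer, and it requires only IID errors with more than four moments. For $d\le 3/4$ the bound is the usual efficient variance. For $d>3/4$ it contains an explicit penalty, which in the purely fractional model is positive for all $d\neq1$ and diverges as $d\to1$. With two breaks, in the Gaussian purely fractional model with $|d|<1/2$, the least worst-case bias compatible with mean squared error $M/T$ has exact order $1/(T\log M)$, for $M$ between a constant and $T$.

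## 1 Introduction

An unknown level distorts estimates of the memory parameter in small samples. Cheung and Diebold (1994) documented this by simulation, and Lieberman and Phillips (2005) and Johansen and Nielsen (2016) explained it by higher-order expansions. Kılınç and Massmann (2026), henceforth KM, treat type-II models with short-run dynamics. Their modified conditional sum-of-squares (MCSS) estimator removes the bias due to the level. A further correction leaves a bias of $o(T^{-1})$, and the asymptotic variance remains the efficient one, $A^{-1}$. In their model, therefore, bias correction is asymptotically free.

In their analysis of the Nile data, KM let the level break at an unknown date, a case outside their bias theory. They also conjecture that the correction extends to general regressors. A break at a known date is such a regressor. First-order theory suggests that not knowing the date should matter little, since tests on $d$ can accommodate breaks without losing local power; see Iacone, Leybourne and Taylor (2019) and Iacone, Nielsen and Taylor (2022).

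This paper asks whether any estimator can combine efficiency with a bias of $o(T^{-1})$ when the date is unknown. We make three contributions.

First, for Gaussian errors and one break, we obtain a variance bound for all bounded estimators with such a bias, uniformly in the sense of Definition 2.1. The bound departs from $A^{-1}$ at $d=3/4$, not at the stationarity boundary $d=1/2$. The penalty has rank at most one and points in the direction of KM's score bias. In the purely fractional model it multiplies the variance by about 17 at $d=0.9$, and the factor diverges at the unit root.

Secondly, we show that the bound is exact whenever $d$ is not a positive integer. The estimator that attains it does not estimate the break date and does not need Gaussian errors.

Thirdly, we show that a second break changes the answer even in the stationary region. In the Gaussian purely fractional model with $|d|<1/2$, no bounded estimator has a worst-case bias of smaller order than $1/(T\log T)$. We determine the trade-off between bias and mean squared error (MSE) up to constants.

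Section 2 states the results and relates them to earlier work. Section 3 concludes. The proofs are in the appendix.

## 2 Bias correction with a break at an unknown date

### 2.1 The model

We observe
$$
x_t=\mu+\beta I(t>k)+\sigma\,\Delta_+^{-d}\,\omega(L;\varphi)\varepsilon_t,\qquad t=1,\dots,T, \tag{1}
$$
where $\Delta_+^{-d}$ is the truncated fractional integration operator and $\varepsilon_t=0$ for $t\le0$. The parameter of interest is $\vartheta=(d,\varphi')'$. The level $\mu$, the break size $\beta$, the date $k\in\{1,\dots,T-1\}$ and the scale $\sigma>0$ are unknown. Setting $\beta=0$ gives the baseline model of KM.

Define
$$
c(z)=\frac{(1-z)^{d-1}}{\omega(z;\varphi)}=\sum_{t\ge1}c_tz^{t-1},\qquad D_\vartheta\log c(z)=\sum_{j\ge1}b_jz^j,\qquad A=\sum_{j\ge1}b_jb_j'.
$$
The $c_t$ are the coefficients from which KM build their modification term, and $A$ is the Gaussian information matrix.

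**Assumption 2.1.** For $t\ge1$ the $\varepsilon_t$ are IID$(0,1)$, and $E|\varepsilon_t|^q<\infty$ for some $q>4$.

**Assumption 2.2.** The parameter space is $\Theta=[\nabla_1,\nabla_2]\times\Phi$, where $\Phi\subset\mathbb R^p$ is compact and convex and $p=0$ is allowed. The true value is an interior point. Moreover:

1. The function $\omega(z;\varphi)$ is infinitely differentiable and has no zeros on a neighbourhood of $\{|z|\le1\}\times\Phi$. It is holomorphic in $z$ with real coefficients, and $\omega(0;\varphi)=1$.
2. Distinct values of $\varphi\in\Phi$ give distinct functions $\omega(\cdot;\varphi)$.
3. The matrix $A$ is nonsingular on $\Theta$.

Assumption 2.2 covers identified, stationary and invertible ARMA models as well as Bloomfield's exponential model. Until Section 2.6, an estimator is a sequence of statistics with values in a fixed bounded set. Bias always refers to the expectation of the estimator itself, not to that of a stochastic expansion.

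**Definition 2.1.** For a given error distribution, $\hat\vartheta$ is *bias-corrected* on an open set $\mathcal O\subset\Theta$ if $T(E\hat\vartheta-\vartheta)\to0$ uniformly in $k$, in $\mu$, and in $(\vartheta,\sigma,\beta)$ in compact subsets of $\mathcal O\times(0,\infty)\times\mathbb R$. The same definition applies to a linear combination $\xi'\hat\vartheta$.

### 2.2 The lower bound

Write $\langle h\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}h(\lambda)\,d\lambda$, and put
$$
g(\lambda)=|c(e^{i\lambda})|^2,\qquad \ell(\lambda)=-D_\vartheta\log g(\lambda).
$$
Then $\langle\ell\rangle=0$ and $A=\frac12\langle\ell\ell'\rangle$. Since $g$ has exact order $|\lambda|^{2d-2}$ at the origin, it is square integrable if and only if $d>3/4$. In that case let $\rho_j=\sum_{t\ge1}c_tc_{t+j}$ and
$$
a=-\sum_{t\ge1}c_tD_\vartheta c_t=-\sum_{j\ge1}b_j\rho_j=\tfrac12\langle\ell g\rangle,\qquad 
w=\sum_{j\ge1}\rho_j^2=\tfrac12\big(\langle g^2\rangle-\langle g\rangle^2\big).
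$$
We have $w=0$ only at a random walk, that is, when $d=1$ and $\omega\equiv1$. At all other points define
$$
A_*=\begin{cases}A,& d\le3/4,\\ A-aa'/w,& d>3/4.\end{cases} \tag{2}
$$

Call an interior point of $\Theta$ *regular* if $A_*$ is defined and nonsingular there. Equivalently, the functions $1,g,\ell_1,\dots,\ell_{p+1}$ are linearly independent. Let $\Theta_*$ be the set of regular points.

Every interior point at which $d$ is not a positive integer is regular. Indeed, a linear combination of $1$ and the $\ell_i$ is a multiple of $\log|1-e^{i\lambda}|$ plus a real-analytic function. Its behaviour at $\lambda=0$ can match that of $g$ only if $d-1$ is a non-negative integer.

Let $E_{\beta,k}$ denote expectation under (1) at fixed $(\vartheta_0,\mu,\sigma)$, and write $E_0$ when $\beta=0$.

**Theorem 2.1.** *Let Assumption 2.2 hold, let the errors be Gaussian, and suppose that $\vartheta_0$ is not a random walk. If $\xi'\hat\vartheta$ is bias-corrected on a neighbourhood of $\vartheta_0$, then*
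$$
\liminf_{T\to\infty}\,T\,E_0\big(\xi'\hat\vartheta-\xi'\vartheta_0\big)^2\ \ge\ \sup_{h}\,\{2\xi'h-h'A_*h\}.
$$
*The right-hand side equals $\xi'A_*^{-1}\xi$ if $\vartheta_0$ is regular. It is infinite if $\xi$ lies outside the range of $A_*$.*

The cost is thus incurred even when no break occurs. The proof uses only arbitrarily small fixed break sizes, and it allows any $o(T)$ dates to be excluded.

At regular points with $d>3/4$,
$$
A_*^{-1}=A^{-1}+\frac{A^{-1}aa'A^{-1}}{w-a'A^{-1}a}.
$$
The score bias that the MCSS estimator removes is $-A^{-1}a/(\rho_0T)$ to first order. Hence, for $d>3/4$, there is a penalty exactly when that score bias is non-zero.

The next result describes estimators that stay efficient. Let $S$ be $T^{-1/2}$ times the Gaussian score for $\vartheta$ in the model without a break.

**Theorem 2.2.** *Let Assumption 2.2 hold, let the errors be Gaussian, and let $d_0>3/4$. Suppose that $\hat\vartheta$ is efficient in the sense that $E_0|\sqrt T(\hat\vartheta-\vartheta_0)-A^{-1}S|^2\to0$. Then, for every $\beta$,*
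$$
\frac1{T-1}\sum_{k=1}^{T-1}\frac{E_{\beta,k}\hat\vartheta+E_{-\beta,k}\hat\vartheta}{2}
=E_0\hat\vartheta+\frac{\beta^2}{\sigma^2}\,\frac{A^{-1}a}{T}+o(T^{-1}).
$$

Averaged over its date and sign, a break therefore shifts all such estimators by the same amount. This includes those that search for the break and remove it. If $a\ne0$, none of them has a bias of $O(T^{-1})$ uniformly in $k$ and $\beta\in\mathbb R$.

### 2.3 An estimator that attains the bound

A break changes a single first difference. It therefore leaves $E(\Delta x_s\Delta x_t)$ unchanged for $s\neq t$, whatever its date. We exploit this after differencing often enough to cover all of $\Theta$.

Fix an integer $r\ge\max(1,\nabla_2+1)$ and a number of lags $m$. Let $y_t=\Delta^rx_t$ for $t>r$, and define $\hat\gamma=(\hat\gamma_0,\dots,\hat\gamma_m)'$ by
$$
\hat\gamma_j=\frac{\sum_t\nu_t\,y_ty_{t-j}}{\sum_t\nu_t},\qquad 
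\nu_t=\max\Big\{0,\min\Big(1,\frac{t-r-m}{\sqrt T},\frac{T-t}{\sqrt T}\Big)\Big\}.
$$
The taper $\nu_t$ deals with breaks near the ends of the sample. Put $f=|1-e^{i\lambda}|^{2r-2}/g$ and $\mathbf e=(1,\cos\lambda,\dots,\cos m\lambda)'$, and let
$$
\gamma=\langle\mathbf ef\rangle,\quad \dot\gamma=\langle\mathbf ef\ell'\rangle,\quad \delta=\langle\mathbf efg\rangle,\quad \Omega=2\langle\mathbf e\mathbf e'f^2\rangle,\quad J=(\dot\gamma,\gamma,\delta).
$$
Here $\sigma^2\gamma$ is the probability limit of $\hat\gamma$, and $\dot\gamma$ is the Jacobian of $\gamma$ in $\vartheta$. The known vector $\delta$ is the direction in which a break moves $E\hat\gamma$.

Where $J$ has full column rank, let $H$ consist of the first $p+1$ rows of $(J'\Omega^{-1}J)^{-1}J'\Omega^{-1}$, and set $V_m=H\Omega H'$. Then
$$
H\dot\gamma=I,\qquad H\gamma=0,\qquad H\delta=0. \tag{3}
$$

For $z=(z_0,\dots,z_m)'$, let $\tilde\vartheta=\tilde\vartheta(z)$ be a measurable minimiser of $|z/z_0-\gamma(\vartheta)/\gamma_0(\vartheta)|$ over $\Theta$. Let $\theta(z)$ be the projection on $\Theta$ of
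$$
\tilde\vartheta+H(\tilde\vartheta)\big\{\gamma_0(\tilde\vartheta)\,z/z_0-\gamma(\tilde\vartheta)\big\}. \tag{4}
$$
Where (4) is undefined, let $\theta(z)$ be a fixed element of $\Theta$.

Given a compact set $\mathcal K\subset\Theta_*$ and $m$ large enough, define $\mathcal B_i(\vartheta)=\frac12\operatorname{tr}\{D^2\theta_i(\gamma)\,\Omega\}$ on $\mathcal K$ and extend it continuously to $\Theta$. The estimator is
$$
\hat\vartheta^{(m)}=\theta(\hat\gamma)-T^{-1}\mathcal B\big(\theta(\hat\gamma)\big).
$$
The last step is a plug-in correction of the kind that KM apply to their intrinsic bias.

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold.*

1. *Fix a compact $\mathcal K\subset\Theta_*$, a sufficiently large $m$ and $\varsigma\in(0,1]$. Then*
$$
T(E\hat\vartheta^{(m)}-\vartheta)\to0,\qquad T\,E(\hat\vartheta^{(m)}-\vartheta)(\hat\vartheta^{(m)}-\vartheta)'\to V_m .
$$
*The convergence is uniform in $k$, $\mu$ and $\vartheta\in\mathcal K$, in $(\sigma,\beta)$ in compact sets, and over error distributions with a common bound on $E|\varepsilon_t|^{4+2\varsigma}$.*
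2. *At every regular point, $V_m\to A_*^{-1}$ as $m\to\infty$.*
3. *There is a single estimator that, for every error distribution in Assumption 2.1, is bias-corrected on $\Theta_*$ and has MSE matrix $T^{-1}A_*^{-1}+o(T^{-1})$ at every $\vartheta\in\Theta_*$, $\sigma$ and $\beta$, uniformly in $k$ and $\mu$.*

Theorems 2.1 and 2.3 identify $A_*^{-1}$ as the exact Gaussian bound on $\Theta_*$. The loss is due to the date being unknown. If it is known, drop the column $\delta$ from $J$ and set $\nu_t=0$ for $k<t\le k+r+m$. The same proof then gives a bias of $o(T^{-1})$ and variance $A^{-1}$ for every $d$.

### 2.4 Relationship with other approaches

Quadratic forms whose expectation is immune to level shifts have been studied for independent and short-memory noise. The closest papers are Hao, Niu and Xiao (2023) on variance estimation and Liu, Hao, Niu, Xiao and Ding (2025) on autocorrelation tests. Our constraint $H\delta=0$ is of their type. The minimax bounds of Hao, Niu and Xiao concern equivariant unbiased quadratic estimators under IID noise, whereas Theorem 2.1 puts no restriction on the form of the estimator.

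In semiparametric long-memory estimation, Smith (2005) and Hou and Perron (2014) add a term for level shifts to the spectrum. The column $\delta$ of $J$ plays a similar role. We are not aware of an earlier variance bound for bias correction under breaks in fractional models.

The proof of Theorem 2.1 combines the ideas of Bhattacharyya (1946) and Chapman and Robbins (1951) with an average over dates. Derumigny and Schmidt-Hieber (2023) develop such inequalities into a general theory of bias–variance trade-offs. Projecting a score off higher derivatives in a nuisance parameter is the method of Waterman and Lindsay (1996).

The threshold occurs where $d$ differs by $1/4$ from the memory of a random walk. The same square-integrability phenomenon governs the equivalence of sums of fractional Brownian motions; see Cheridito (2001) and van Zanten (2007).

### 2.5 Special cases

#### 2.5.1 ARFIMA(0,$d$,0) model

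Let $\Psi$ be the digamma function, let $\zeta_s=\sum_{j\ge1}j^{-s}$, and put $G(d)=\Gamma(2d-1)/\Gamma(d)^2$.

**Corollary 2.1.** *Let $\omega\equiv1$, so that $A=\zeta_2$. The efficiency $\operatorname{eff}(d)=A_*/A$ equals one for $d\le3/4$. For $d>3/4$ with $d\neq1$,*
$$
\operatorname{eff}(d)=1-\frac{2\{\Psi(2d-1)-\Psi(d)\}^2}{\zeta_2\{G(2d-1)/G(d)^2-1\}}\in(0,1).
$$
*As $d\to1$,*
$$
\operatorname{eff}(d)\sim\Big(\frac{13\zeta_4}{\zeta_2}-\frac{9\zeta_3^2}{\zeta_2^2}\Big)(d-1)^2\approx3.75\,(d-1)^2.
$$
*In particular, under Gaussian errors no estimator is bias-corrected on a neighbourhood of $d=1$ and has MSE $O(T^{-1})$ uniformly on it.*

| $d$ | $\le0.75$ | 0.8 | 0.9 | 1.1 | 1.2 | 1.5 | 2 |
|---|---|---|---|---|---|---|---|
| $A_*^{-1}/A^{-1}$ | 1 | 2.3 | 17 | 39 | 13 | 4.5 | 2.6 |

*Table 1: Least asymptotic variance of a bias-corrected estimator of $d$, relative to $6/\pi^2$, computed from Corollary 2.1.*

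The divergence at the unit root has a simple explanation. A bias-corrected estimator in effect gives up the variance of $\Delta x_t$, which the break contaminates. Near $d=1$ the other autocovariances are approximately $\sigma^2(d-1)/j$, so they barely separate $d-1$ from $\sigma^2$.

#### 2.5.2 ARFIMA(0,$d$,1) model

Let $\omega(z;\varphi)=1+\varphi z$, with $d_0=1$ and $\varphi_0\ne0$. Then $1-\varphi_0\ell_2=(1-\varphi_0^2)g$, so that $A_*(0,1)'=0$. By Theorem 2.1, under Gaussian errors every bias-corrected estimator of the moving average coefficient has $T\cdot\mathrm{MSE}\to\infty$ at this point. Integer values of $d$ therefore cannot all be included in Theorem 2.3.

### 2.6 The role of the number of breaks

Fix $K\ge2$ and consider
$$
x_t=\mu+\sum_{i=1}^K\beta_iI(t>k_i)+\sigma\Delta_+^{-d}\varepsilon_t,\qquad\varepsilon_t\sim\mathit{NID}(0,1).
$$
Let $\mathcal P$ be the family in which $\mu$, the sizes and the dates are unrestricted, $d\in[d_1,d_2]$ with $-1/2<d_1<d_2<1/2$, and $\sigma$ lies in a compact subset of $(0,\infty)$. Define
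$$
\mathfrak b_T(M)=\inf\Big\{\sup_{\mathcal P}|E\hat d-d|\ :\ \sup_{\mathcal P}E(\hat d-d)^2\le M/T\Big\},
$$
where the infimum is over all statistics $\hat d$.

**Theorem 2.4.** *There are positive constants $c$, $C$ and $M_0$, depending only on $\mathcal P$, such that*
$$
\frac{c}{T\log M}\le\mathfrak b_T(M)\le\frac{C}{T\log M}\qquad\text{for }M_0\le M\le T.
$$
*The lower bound holds for all $M\ge2$ and $T\ge2$.*

In this range of $d$, one break can be corrected for at no asymptotic cost. With two, an MSE of $O(T^{-1})$ forces a bias of order $T^{-1}$, and the proof of this uses only bounded break sizes. Taking $M$ of order $T$ shows that every bounded estimator has a worst-case bias of at least order $1/(T\log T)$.

The reason is that two breaks can form a temporary shift, and a change in $d$ can be written as a superposition of temporary shifts. This representation is in the spirit of Parke (1999). The upper bound uses the empirical characteristic function, as do Cai and Jin (2010) and Jacod and Reiß (2014) in other problems, together with the half-sample jackknife of Quenouille (1949).

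## 3 Discussion and outlook

The combination of efficiency and $o(T^{-1})$ bias found by KM survives one break at an unknown date when $d\le3/4$. For $d>3/4$ it fails, under Gaussian errors, wherever their score bias is non-zero, and (2) gives the exact price at regular points. With two unrestricted breaks it fails already for stationary fractional noise.

Several questions remain open. The estimator in Theorem 2.3(3) lets $m$ grow by a diagonal argument, so we have no explicit rule for choosing $m$. We have not examined its finite-sample performance. Its bias is controlled uniformly only over bounded break sizes. Finally, we do not treat non-zero pre-sample values, or two breaks with $|d|\ge1/2$.

## A Appendix

Appendix A.1 contains four lemmata, and Appendix A.2 proves the results of Section 2. The constant $C$ may change from line to line.

### A.1 Preliminary results

Write $(1-z)^{-\alpha}=\sum_j\pi_j(\alpha)z^j$. By Stirling's formula, uniformly for $\alpha$ in compact sets and $j\ge1$,
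$$
|\pi_j(\alpha)|\le Cj^{\alpha-1},\qquad|\partial_\alpha\pi_j(\alpha)|\le Cj^{\alpha-1}\log(2j). \tag{A.1}
$$
The coefficients of $\omega$, of $1/\omega$ and of the $\varphi$-derivatives of $\log\omega$ decay geometrically, uniformly on $\Phi$. Hence $|c_t|\le Ct^{-d}$ and $|b_j|\le C/j$.

#### A.1.1 Gaussian likelihood ratios

For the lower bounds we may translate and rescale the data so that $\mu=0$ and $\sigma=1$. Let $\Pi$ be the $T\times T$ lower triangular Toeplitz matrix of the filter $(1-z)c(z)$. Under $E_0$ we have $\varepsilon=\Pi x\sim N(0,I)$.

Let $B_i$ be the corresponding matrix of $\partial_{\vartheta_i}\log c(z)$. Since $\det\Pi=1$ and $\partial_{\vartheta_i}\Pi=B_i\Pi$, the score has components $S_i=-T^{-1/2}\varepsilon'B_i\varepsilon$.

The likelihood ratio for a shift of $\varepsilon$ by $sv$ has the $L^2$-convergent Hermite expansion
$$
\Lambda(sv)=\exp\big(sv'\varepsilon-s^2|v|^2/2\big)=\sum_{j\ge0}\frac{s^j}{j!}W_j(v).
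$$
Here $W_2(v)=(v'\varepsilon)^2-|v|^2$, each $W_j(v)$ is orthogonal to the polynomials of degree below $j$, and
$$
E_0W_i(v)W_j(\tilde v)=I(i=j)\,j!\,(v'\tilde v)^j. \tag{A.2}
$$

A break shifts $\varepsilon$ by $\beta v_k$, where $v_k=(c_{t-k})_{t\le T}$ and $c_j=0$ for $j\le0$. Let sums over $k$ and $l$ run over any set of $T-o(T)$ dates, and define
$$
U=\frac{\varepsilon'\varepsilon-T}{2\sqrt T},\qquad R=\frac1{2\sqrt T}\sum_kW_2(v_k),\qquad 
N_\beta=\frac1{\sqrt T}\sum_k\sum_{j=4,6,\dots}\frac{\beta^j}{j!}W_j(v_k).
$$
For $Z=\sqrt T(\hat\vartheta-\vartheta_0)$, the expansion of $\Lambda(\pm\beta v_k)$ gives
$$
\sum_k\Big(\frac{E_{\beta,k}\hat\vartheta+E_{-\beta,k}\hat\vartheta}2-E_0\hat\vartheta\Big)=\beta^2E_0ZR+E_0ZN_\beta. \tag{A.3}
$$

**Lemma A.1.** *For every $d$, $E_0SS'\to A$, $E_0SU=0$ and $E_0U^2=1/2$. If $d>3/4$, then*
$$
E_0SR\to a,\qquad E_0(R-\rho_0U)^2\to w,\qquad E_0SN_\beta=0,\qquad E_0N_\beta^2\le C\beta^8e^{\beta^2\rho_0}.
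$$

*Proof.* We use $\operatorname{Cov}(\varepsilon'P\varepsilon,\varepsilon'Q\varepsilon)=\operatorname{tr}(PQ)+\operatorname{tr}(PQ')$. The $B_i$ are strictly lower triangular, so $E_0SS'=\sum_{j<T}(1-j/T)b_jb_j'$ and $E_0SU=0$. The value of $E_0U^2$ is immediate.

Let $d>3/4$ and choose $\alpha$ with $3/4<\alpha<\min(d,1)$. Then
$$
\bar\rho_j=\sum_t|c_tc_{t+j}|\le C(1+j)^{1-2\alpha},
$$
which is square summable. The partial sums $\rho_{j,k}=\sum_{t=1}^{T-k-j}c_tc_{t+j}$ are bounded by $\bar\rho_j$ and tend to $\rho_j$ as $T-k\to\infty$. Moreover, $v_k'v_{k+j}=\rho_{j,k}$ and $(v_k'B_iv_k)_i=\sum_jb_j\rho_{j,k}$. Dominated convergence yields
$$
E_0SR=-\frac1T\sum_k\sum_jb_j\rho_{j,k}\to a,\qquad E_0UR=\frac1{2T}\sum_k|v_k|^2\to\frac{\rho_0}2,
$$
$$
E_0R^2=\frac1{2T}\sum_{k,l}(v_k'v_l)^2\to\frac{\rho_0^2}2+w.
$$
This gives the two limits.

As $S$ is quadratic in $\varepsilon$, it is orthogonal to $N_\beta$. Finally, by (A.2) and $|v_k'v_l|\le\rho_0$,
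$$
E_0N_\beta^2\le\beta^8\rho_0^2e^{\beta^2\rho_0}\,T^{-1}\sum_{k,l}(v_k'v_l)^2\le C\beta^8e^{\beta^2\rho_0}.\qquad\square
$$

#### A.1.2 Sample autocovariances

**Lemma A.2.** *Fix $m$ and let $\kappa_4=E\varepsilon_t^4-3$. With the uniformity stated in Theorem 2.3(1),*

1. $E\hat\gamma=\sigma^2\gamma+T^{-1}\beta^2\nu_k\delta+O(T^{-3/2})$;
2. $T\,E(\hat\gamma-\sigma^2\gamma)(\hat\gamma-\sigma^2\gamma)'\to\sigma^4(\Omega+\kappa_4\gamma\gamma')$;
3. $E|\hat\gamma-\sigma^2\gamma|^{2+\varsigma}=O(T^{-1-\varsigma/2})$.

*Proof.* Let $\sum_i\psi_iz^i=(1-z)^{r-d}\omega(z;\varphi)$ and $\sum_t\chi_tz^{t-1}=(1-z)^{r-1}$. Then $|\psi_i|\le C(1+i)^{-2}$, and for $t>r$,
$$
y_t=\sigma\sum_{i<t}\psi_i\varepsilon_{t-i}+\beta\chi_{t-k}.
$$
By Parseval's identity, $\gamma_j=\sum_i\psi_i\psi_{i+j}$ and $\delta_j=\sum_t\chi_t\chi_{t-j}$. Therefore
$$
Ey_ty_{t-j}=\sigma^2\gamma_j+O\big((t-j)^{-3}\big)+\beta^2\chi_{t-k}\chi_{t-k-j}.
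$$
On the support of the taper, $\nu_t\le(t-j)/\sqrt T$. If $\chi_{t-k}\ne0$, then $|\nu_t-\nu_k|\le r/\sqrt T$. Since $\sum_t\nu_t=T+O(\sqrt T)$, part 1 follows.

Now extend $\varepsilon_1,\varepsilon_2,\dots$ to a two-sided IID sequence, and put $\tilde y_t=\sigma\sum_{i\ge0}\psi_i\varepsilon_{t-i}$. Burkholder's inequality gives
$$
\|y_t-\tilde y_t\|_{4+2\varsigma}\le Ct^{-3/2}+|\beta\chi_{t-k}|,
$$
which has a bounded sum over $t$. Replacing $y$ by $\tilde y$ thus changes $\hat\gamma$ by $O(T^{-1})$ in $L^{2+\varsigma}$.

The covariance of $\tilde y_t\tilde y_{t-i}$ and $\tilde y_{t+h}\tilde y_{t+h-j}$ is uniformly $O((1+|h|)^{-2})$. Its sum over $h$ is $\sigma^4(\Omega_{ij}+\kappa_4\gamma_i\gamma_j)$, by Bartlett's formula (Brockwell and Davis, 1991, Proposition 7.3.1). Since $T^{-1}\sum_t\nu_t\nu_{t+h}$ is at most one and tends to one for each $h$, part 2 follows.

Finally,
$$
\sum_t\nu_t(\tilde y_t\tilde y_{t-j}-\sigma^2\gamma_j)=\sigma^2\sum_{i,l}\psi_i\psi_l\sum_t\nu_t\{\varepsilon_{t-i}\varepsilon_{t-j-l}-I(i=j+l)\}.
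$$
Each inner sum is a sum of martingale differences, so its $L^{2+\varsigma}$ norm is at most $C\sqrt T$ by Burkholder's inequality. Minkowski's inequality gives part 3. $\square$

#### A.1.3 Identification and the limit of $V_m$

**Lemma A.3.**

1. *The set $\Theta_*$ is open. On any compact subset, $J$ has full column rank for all large $m$.*
2. *For all large $m$, the map $\vartheta\mapsto\gamma/\gamma_0$ is injective on $\Theta$ and its Jacobian has full column rank.*
3. *On $\Theta_*$, $V_m\to A_*^{-1}$.*

*Proof.* As $r-d\ge1$, the matrices $J$ and $\Omega$ are smooth in $\vartheta$, and $\Omega$ is positive definite.

*Part 1.* The kernel of $J$ decreases with $m$. A vector $h$ lies in all these kernels if and only if every cosine coefficient of the even function $f\cdot(\ell',1,g)h$ vanishes, that is, if and only if $(\ell',1,g)h=0$. Hence the sets of interior points at which $J$ has full rank are open, increase with $m$, and have union $\Theta_*$. Compactness completes the argument.

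*Part 2.* Because $A$ is nonsingular, the same reasoning shows that $(\dot\gamma,\gamma)$ has full rank on $\Theta$ for large $m$. This gives the claim about the Jacobian.

Suppose that injectivity fails for infinitely many $m$, at pairs $\vartheta_m\neq\bar\vartheta_m$. Along a subsequence they converge to points whose functions $f$ are proportional. The behaviour at $\lambda=0$ shows that the two limits have the same $d$. Since $\log\omega$ vanishes at zero and is determined by its real part on the unit circle, they also have the same $\omega$. So the limits coincide. Any limit of $(\vartheta_m-\bar\vartheta_m)/|\vartheta_m-\bar\vartheta_m|$ then lies in the kernel of the Jacobian for every $m$, a contradiction.

*Part 3.* The matrix $V_m$ is the leading block of $(J'\Omega^{-1}J)^{-1}$. Partitioned inversion gives
$$
h'V_m^{-1}h=\max\{2u'\dot\gamma h-u'\Omega u:\ u'\gamma=u'\delta=0\}.
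$$
Put $\phi=(u'\mathbf e)f$. The objective becomes $2\langle\phi\,\ell'h\rangle-2\langle\phi^2\rangle$, so that
$$
h'V_m^{-1}h=\tfrac12\big\langle(P_m\ell'h)^2\big\rangle, \tag{A.4}
$$
where $P_m$ is the orthogonal projection on
$$
\mathcal U_m=\{\phi=(u'\mathbf e)f:\ \langle\phi\rangle=\langle\phi g\rangle=0\}.
$$

Let $\mathcal H$ be the space of even functions in $L^2$, and let $\mathcal D$ consist of the cosine polynomials multiplied by $f$. Since $f$ is bounded and positive almost everywhere, $\mathcal D$ is dense in $\mathcal H$. The functional $\phi\mapsto\langle\phi g\rangle$ is defined on $\mathcal D$ because $fg$ is bounded.

This functional is continuous if and only if $g\in L^2$. Indeed, if it is represented by $\tilde g\in\mathcal H$, then all cosine coefficients of $f(g-\tilde g)$ vanish, and so $g=\tilde g$.

The kernel of a discontinuous linear functional on a dense subspace is dense in the whole space. The kernel of a continuous one is dense in the kernel of its extension. Apply these facts first to $\langle\phi g\rangle$ and then to $\langle\phi\rangle$. The closure of $\bigcup_m\mathcal U_m$ in $\mathcal H$ is then
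$$
\{1\}^\perp\ \text{ if }d\le3/4,\qquad\{1,g\}^\perp\ \text{ if }d>3/4.
$$
Recall that $\langle\ell\rangle=0$ and, in the second case, $\langle\ell g\rangle=2a$ and $\langle(g-\langle g\rangle)^2\rangle=2w$. The right-hand side of (A.4) therefore increases to $h'A_*h$ in both cases. $\square$

#### A.1.4 Temporary shifts

In this subsection $\omega\equiv1$, $\sigma=1$, the mean is zero and $d\in[d_1,d_2]$. All bounds are uniform in $d$.

Let $y_t=x_t-x_{t-1}$ with $x_0=0$, and let $\psi_i=\pi_i(d-1)$. For $s\ge1$ and $n\ge0$,
$$
\operatorname{Cov}(y_s,y_{s+n})=\gamma_n-\tau_{s,n},\qquad \tau_{s,n}=\sum_{i\ge s}\psi_i\psi_{i+n},
$$
where
$$
\gamma_n=\frac{\Gamma(3-2d)\,\Gamma(n+d-1)}{\Gamma(d-1)\,\Gamma(2-d)\,\Gamma(n+2-d)}
$$
is the autocovariance of fractional noise, extended to $d=0$ by continuity. Stirling's formula and (A.1) give
$$
|\gamma_n|\le C(1+n)^{2d-3},\qquad|\tau_{s,n}|\le Cs^{d-1}(s+n)^{d-2}. \tag{A.5}
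$$
The derivatives in $d$ obey the same bounds multiplied by $\log(2+n)$ and $\log(1+s+n)$, respectively.

**Lemma A.4.** *Let $\Sigma$ be the covariance matrix of $x$. For an interval $\mathcal I\subset\{1,\dots,T\}$ of length $n$, put $q_{\mathcal I}=\Pi1_{\mathcal I}/(C_0n^{1/2-d})$. For suitable constants $C_0$ and $j_0$, there are numbers $\alpha_{\mathcal I}$ such that*
$$
\Pi(\partial_d\Sigma)\Pi'=\sum_{\mathcal I}\alpha_{\mathcal I}q_{\mathcal I}q_{\mathcal I}',\qquad\sum_{\mathcal I}|\alpha_{\mathcal I}|\le CT,
$$
*and, for all $j\ge j_0$,*
$$
\Big\|\sum_{\mathcal I}\alpha_{\mathcal I}W_j(q_{\mathcal I})\Big\|_2\le C\sqrt{T\,j!}\,.
$$

*Proof. Step 1: the decomposition.* With $e_s$ the unit vectors, any symmetric matrix $Y$ satisfies
$$
Y=-\sum_{s<t}Y_{st}(e_s-e_t)(e_s-e_t)'+\sum_s\Big(\sum_tY_{st}\Big)e_se_s'.
$$
Apply this to $Y=\partial_d\operatorname{Cov}(y)$. Cumulation maps $y$ to $x$, $e_s-e_t$ to $1_{[s,t-1]}$, and $e_s$ to $1_{[s,T]}$. Hence $\partial_d\Sigma=\sum_{\mathcal I}\kappa_{\mathcal I}1_{\mathcal I}1_{\mathcal I}'$, where for $\mathcal I=[s,s+n-1]$,
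$$
\kappa_{\mathcal I}=\begin{cases}-\partial_d(\gamma_n-\tau_{s,n}),&s+n\le T,\\[2pt] \partial_d\operatorname{Cov}(y_s,x_T)=-\sum_{l\ge n}\partial_d(\gamma_l-\tau_{s,l}),&s+n=T+1.\end{cases}
$$
The last equality holds because $\partial_d\operatorname{Cov}(y_s,x_N)\to0$ as $N\to\infty$, by (A.1). Set $\alpha_{\mathcal I}=C_0^2n^{1-2d}\kappa_{\mathcal I}$.

*Step 2: the coefficients.* Write $\alpha_{\mathcal I}=\bar\alpha_nI(s+n\le T)+\alpha^\circ_{\mathcal I}$, where
$$
\bar\alpha_n=-C_0^2n^{1-2d}\partial_d\gamma_n=O\big(n^{-2}\log(2n)\big).
$$
By (A.5),
$$
\sum_{\mathcal I}|\alpha^\circ_{\mathcal I}|\le C\log T\Big\{\sum_{s,n\le T}s^{d-1}(s+n)^{-1-d}+\sum_{n\le T}n^{-1}+T^{-d}\sum_{s\le T}s^{d-1}\Big\}.
$$
Treating $d\ge0$ and $d<0$ separately, this is at most $CT^{|d|}\log^3T\le C\sqrt T$. In particular, $\sum_{\mathcal I}|\alpha_{\mathcal I}|\le CT$.

*Step 3: inner products.* The vector $\Pi1_{\mathcal I}$ vanishes before position $s$, and its entry at position $s-1+t$ is $c_t-c_{t-n}$. We have $|c_t|\le Ct^{-d}$, and $|c_t-c_{t-n}|\le Cnt^{-1-d}$ for $t>2n$. Thus
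$$
\sum_{t\ge1}(c_t-c_{t-n})^2\le Cn^{1-2d},\qquad\sum_{t>h}(c_t-c_{t-n})^2\le Cn^{1-2d}(n/h)^{1+2d}\quad(h\ge2n).
$$
For $C_0$ large, it follows that $|q_{\mathcal I}|\le1$. By the Cauchy–Schwarz inequality, two intervals of length $n$ that start $h\ge2n$ apart have inner product at most $(n/h)^{1/2+d}$ in absolute value.

Take $j_0\ge2/(1/2+d_1)$. For $j\ge j_0$, (A.2) shows that the sum of $W_j(q_{\mathcal I})$ over any collection of intervals of length $n$ has $L^2$ norm at most $C\sqrt{nT\,j!}$. By the triangle inequality, the norm in the lemma is at most
$$
\sqrt{j!}\,\Big(C\sum_n|\bar\alpha_n|\sqrt{nT}+\sum_{\mathcal I}|\alpha^\circ_{\mathcal I}|\Big)\le C\sqrt{T\,j!}\,.\qquad\square
$$

### A.2 Proof of the main results

#### A.2.1 Proof of Theorem 2.1

Put $X=\xi'Z$. If the lower limit in the theorem is infinite, there is nothing to prove. Otherwise pass to a subsequence along which $E_0X^2$ converges to it.

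*Step 1: the scores for $\vartheta$ and $\sigma$.* Let $\mathsf b(\vartheta,\sigma)$ be the bias of $\xi'\hat\vartheta$ when $\beta=0$. On a compact neighbourhood of $(\vartheta_0,1)$ we have $|\mathsf b|\le\eta_T/T$, where $0<\eta_T\to0$.

The pure second partial derivatives of $\mathsf b$ are $O(T)$ on this neighbourhood. To see this, let $\mathcal L$ be the log-likelihood. As the estimator is bounded, they are at most $CE\{(\partial\mathcal L)^2+|\partial^2\mathcal L|\}$. For the coordinate $\vartheta_i$,
$$
\partial\mathcal L=-\varepsilon'B_i\varepsilon,\qquad\partial^2\mathcal L=-|B_i\varepsilon|^2-\varepsilon'(B_i^2+\partial B_i)\varepsilon,
$$
and $B_i$ and $\partial B_i$ have squared Frobenius norms of $O(T)$. The coordinate $\sigma$ is immediate.

Taylor's formula with step $s=\sqrt{\eta_T}/T$ now bounds each first partial derivative of $\mathsf b$ at $(\vartheta_0,1)$ by $2\eta_T/(Ts)+CTs=O(\sqrt{\eta_T})$. Differentiating under the integral sign, we obtain
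$$
E_0XS\to\xi,\qquad E_0XU\to0.
$$

*Step 2: the break.* Let $d_0>3/4$ and fix $\beta\in(0,1]$. Premultiplied by $\xi'$, the left-hand side of (A.3) is a sum of at most $T$ terms that are uniformly $o(T^{-1})$. It therefore tends to zero. By Lemma A.1, $|E_0XN_\beta|\le C\beta^4$. Hence $\limsup|E_0XR|\le C\beta^2$. Since $\beta$ is arbitrary, $E_0XR\to0$.

*Step 3: projection.* Let $S_*=S$ if $d_0\le3/4$, and let $S_*=S-a(R-\rho_0U)/w$ otherwise. Steps 1 and 2 give $E_0XS_*\to\xi$, and Lemma A.1 gives $E_0S_*S_*'\to A_*$. For every $h$,
$$
0\le E_0(X-h'S_*)^2=E_0X^2-2\xi'h+h'A_*h+o(1).\qquad\square
$$

#### A.2.2 Proof of Theorem 2.2

By Lemma A.1, $R$ and $N_\beta$ are bounded in $L^2$. We may therefore replace $Z$ by $A^{-1}S$ on the right-hand side of (A.3), with an error of $o(1)$. By the same lemma, that side converges to $\beta^2A^{-1}a$. Dividing by $T-1$ and undoing the rescaling gives the result. $\square$

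#### A.2.3 Proof of Theorem 2.3

*Part 1.* Take $m$ large enough for parts 1 and 2 of Lemma A.3, and let $\vartheta\in\mathcal K$. If $z$ is close to $\sigma^2\gamma(\vartheta)$, injectivity and compactness force every minimiser $\tilde\vartheta(z)$ to be close to $\vartheta$. The Jacobian of $\gamma/\gamma_0$ has full rank, so the implicit function theorem applies to the first-order condition. The minimiser is therefore unique and smooth there.

Consequently $\theta$ is bounded, and it is smooth and homogeneous of degree zero near the points $\sigma^2\gamma(\vartheta)$. At such a point the braces in (4) vanish, and their differential is $\sigma^{-2}dz-\dot\gamma\,d\tilde\vartheta$ plus a multiple of $\gamma$. By (3) and homogeneity,
$$
\theta(\sigma^2\gamma)=\vartheta,\qquad D\theta(\sigma^2\gamma)=\sigma^{-2}H,
$$
$$
D^2\theta_i(\sigma^2\gamma)=\sigma^{-4}D^2\theta_i(\gamma),\qquad\gamma'D^2\theta_i(\gamma)\gamma=0.
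$$

Because $\theta$ is bounded, its second-order Taylor remainder at $\sigma^2\gamma$ is at most $C|z-\sigma^2\gamma|^{2+\varsigma}$ for all $z$. Lemma A.2 then gives
$$
T\{E\theta_i(\hat\gamma)-\vartheta_i\}=\frac{\beta^2\nu_k}{\sigma^2}(H\delta)_i+\tfrac12\operatorname{tr}\{D^2\theta_i(\gamma)(\Omega+\kappa_4\gamma\gamma')\}+o(1)=\mathcal B_i(\vartheta)+o(1).
$$
Both the break and the kurtosis have dropped out. As $\mathcal B$ is bounded and uniformly continuous, $E\mathcal B(\theta(\hat\gamma))\to\mathcal B(\vartheta)$ uniformly. This proves the claim about the bias.

The first-order Taylor remainder is at most $C|z-\sigma^2\gamma|^{1+\varsigma/2}$, so its mean square at $z=\hat\gamma$ is $o(T^{-1})$. Hence $T$ times the MSE matrix converges uniformly to $H(\Omega+\kappa_4\gamma\gamma')H'=V_m$.

*Part 2* is part 3 of Lemma A.3.

*Part 3.* Choose increasing compact sets $\mathcal K_n\subset\Theta_*$ whose interiors cover $\Theta_*$. Choose $m_n\ge n$ large enough for part 1 to apply to $\mathcal K_n$. Let $\mathcal Q_n$ be the class of models with
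$$
\vartheta\in\mathcal K_n,\qquad 1/n\le\sigma\le n,\qquad|\beta|\le n,\qquad E|\varepsilon_t|^{4+2/n}\le n,
$$
and arbitrary $\mu$ and $k$.

By part 1, there are $T_1<T_2<\cdots$ with the following property. For $T\ge T_n$, the $n$-th estimator lies within distance one of $\Theta$ and satisfies
$$
T|\mathrm{bias}|+|T\cdot\mathrm{MSE}-V_{m_n}|\le1/n\quad\text{on }\mathcal Q_n.
$$
Use the $n$-th estimator when $T_n\le T<T_{n+1}$. Every compact parameter set, together with any distribution satisfying Assumption 2.1, lies in $\mathcal Q_n$ for all large $n$. Part 2 completes the proof. $\square$

#### A.2.4 Proof of Corollary 2.1

For $\alpha>-1/2$ we have $\langle|1-e^{i\lambda}|^{2\alpha}\rangle=\Gamma(1+2\alpha)/\Gamma(1+\alpha)^2$. Hence $\langle g\rangle=G(d)$ and $\langle g^2\rangle=G(2d-1)$, and
$$
a=-\tfrac12G'(d)=G(d)\{\Psi(d)-\Psi(2d-1)\}.
$$
Substitution in (2) gives the formula. For $d\neq1$ we have $a\ne0$, because $\Psi$ is strictly increasing. Also, $g=e^{-(d-1)\ell}$ is not an affine function of $\ell$. So $0<\operatorname{eff}(d)<1$.

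Regard $\lambda$ as uniformly distributed. Then $\operatorname{eff}(d)=1-\operatorname{corr}^2(\ell,g)$, and in $L^2$,
$$
\frac{1-g}{d-1}=\ell-\frac{d-1}2\,\ell^2+O\big((d-1)^2\big).
$$
With $k_j$ the cumulants of $\ell$, it follows that
$$
\operatorname{eff}(d)\sim\frac{(d-1)^2}{4k_2}\Big(k_4+2k_2^2-\frac{k_3^2}{k_2}\Big).
$$
The cumulant generating function is $\log\Gamma(1-2s)-2\log\Gamma(1-s)$, so $k_2=2\zeta_2$, $k_3=12\zeta_3$ and $k_4=84\zeta_4$. The identity $2\zeta_2^2=5\zeta_4$ gives the stated constant. The last claim follows by applying Theorem 2.1 at points $d\to1$. $\square$

#### A.2.5 Proof of Theorem 2.4

*Lower bound.* Fix $\sigma$ and rescale it to one. Let $\hat d$ satisfy the MSE constraint and have worst-case bias $\eta$. We may assume that $\eta\le(d_2-d_1)/4$.

In the zero-mean model the likelihood ratio is differentiable in $d$ in $L^2$, so $E_0\hat d$ is differentiable. By the mean value theorem, $\partial_dE_0\hat d\ge1/2$ at some $d$, which we now fix. By Lemma A.4, the score for $d$ equals $\frac12\sum_{\mathcal I}\alpha_{\mathcal I}W_2(q_{\mathcal I})$. Define
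$$
F(s)=\sum_{\mathcal I}\alpha_{\mathcal I}E_0\{(\hat d-d)\Lambda(sq_{\mathcal I})\}=\sum_{j\ge0}\frac{F_js^j}{j!}.
$$
Each expectation is the bias under a mean proportional to $1_{\mathcal I}$, which has at most two breaks. Lemma A.4 and the Cauchy–Schwarz inequality therefore give
$$
\sup_{s\in\mathbb R}|F(s)|\le CT\eta,\qquad F_2\ge1,\qquad|F_j|\le C\sqrt{M\,j!}\quad(j\ge j_0).
$$

Let $P$ be the Taylor polynomial of $F$ of degree $n\ge j_0$. Since $j!\ge(j/e)^j$, for $|s|\le\sqrt n/4$ we have
$$
|F(s)-P(s)|\le C\sqrt M\sum_{j>n}(\sqrt e/4)^j\le C\sqrt M\,2^{-n}.
$$
By Bernstein's inequality, the second derivative of a trigonometric polynomial of degree $n$ is bounded by $n^2$ times its supremum. Apply this to $\lambda\mapsto P(\frac14\sqrt n\sin\lambda)$ at $\lambda=0$. We obtain
$$
1\le P''(0)\le16n\big(CT\eta+C\sqrt M\,2^{-n}\big).
$$
Take $n=\lceil C'\log M\rceil$, with $C'$ so large that $n\ge j_0$ and $16nC\sqrt M\,2^{-n}\le1/2$ for all $M\ge2$. Then $\eta\ge c/(T\log M)$.

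*Upper bound.* Let $N=\lfloor T/4\rfloor$, and split the last $2N$ dates into consecutive blocks $\mathcal T_1$ and $\mathcal T_2$ of length $N$. For $s>0$ with $1\le s^2\le\log T$, define $Y_i=(Y_{i1},Y_{i2})$ by
$$
Y_{ij}=\frac1N\sum_{t\in\mathcal T_i}\cos\{s(x_t-x_{t-j})\},\qquad i,j\in\{1,2\}.
$$
For $z\in(0,1)^2$, let $h(z)$ be $2-2\log z_1/\log z_2$ truncated to $[-1,1]$. Put $h=0$ elsewhere. The estimator is
$$
\hat d=2h\Big(\frac{Y_1+Y_2}2\Big)-\frac{h(Y_1)+h(Y_2)}2.
$$

By (A.5), on the two blocks $\operatorname{Var}(x_t-x_{t-j})=\mathsf v_j+O(T^{-2})$, where $\mathsf v_1=\sigma^2\gamma_0$ and $\mathsf v_2=2\sigma^2(\gamma_0+\gamma_1)$. Since $\gamma_1/\gamma_0=(d-1)/(2-d)$, we have $d=2-2\mathsf v_1/\mathsf v_2$.

Put $\eta_{ij}=e^{s^2\mathsf v_j/2}Y_{ij}-1$ and $\eta_i=(\eta_{i1},\eta_{i2})'$. We claim that, uniformly on $\mathcal P$,
$$
|E\eta_i|\le\frac CT,\qquad\|\eta_i\|_3\le\frac{e^{Cs^2}}{\sqrt T},\qquad|E\eta_1\eta_2'|\le\frac{e^{Cs^2}}{T^2}. \tag{A.6}
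$$

- For the first bound, a Gaussian variable $X$ satisfies $E\cos(sX)=\cos(sEX)\,e^{-s^2\operatorname{Var}(X)/2}$. The mean of $x_t-x_{t-j}$ is non-zero for at most $2K$ dates.
- For the second, $\sum_i|\psi_i|\le C$, so $Y_{ij}$ is a Lipschitz function of $\varepsilon$ with constant $Cs/\sqrt T$. Gaussian concentration applies.
- For the third, the Gaussian covariance identity gives $|\operatorname{Cov}(\cos sX,\cos s\tilde X)|\le s^2|\operatorname{Cov}(X,\tilde X)|$ for jointly Gaussian $X$ and $\tilde X$. By (A.5), the absolute covariances between the two blocks sum to at most $C(\sum_nn^{2d-2}+T^{2d-1})\le C$.

As a function of the relative error $u\in\mathbb R^2$ in its argument, $h$ equals
$$
2-2\,\frac{\mathsf v_1-2s^{-2}\log(1+u_1)}{\mathsf v_2-2s^{-2}\log(1+u_2)}
$$
on a neighbourhood of zero that depends neither on $s\ge1$ nor on the parameters. Its derivatives of orders one to three are $O(s^{-2})$ there. Since $h$ is bounded, for all $u$ it equals $d+l'u+u'Qu+O(|u|^3)$, with $Q$ symmetric and $|l|+|Q|\le Cs^{-2}$.

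The jackknife cancels the within-block quadratic terms, leaving
$$
\hat d-d=\tfrac12l'(\eta_1+\eta_2)+\eta_1'Q\eta_2+O(|\eta_1|^3+|\eta_2|^3).
$$
We also have $|\hat d-d|\le C(|\eta_1|+|\eta_2|)$. By (A.6), for some $C_1\ge1$,
$$
|E\hat d-d|\le\frac{C_1}{Ts^2}+\frac{e^{C_1s^2}}{T^{3/2}},\qquad E(\hat d-d)^2\le\frac{e^{C_1s^2}}T.
$$
Choose $s^2=\log M/(4C_1)$, which lies in $[1,\log T]$ when $M_0\le M\le T$ and $M_0$ is large. The MSE is then at most $M/T$. The bias is at most $4C_1^2/(T\log M)+T^{-5/4}\le C/(T\log M)$. $\square$
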